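# Detection Limits for Multi-Group DIF without Known Anchor Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons of many groups on one instrument rely on items that function in the same way in every group. Differential item functioning (DIF) analysis checks this property, traditionally with the help of an anchor item known to be DIF-free. Chen, Li, Ouyang and Xu replace the anchor by a minimal $L_1$ condition, whose multi-group version lets the DIF-free items change from group to group. We determine how much power this freedom costs any test.

We consider uniform DIF in a two-parameter logistic MIMIC model with bounded parameters and a fixed number $J$ of items. There are $K$ focal groups of size $n\gtrsim\log K$ and a reference group of size at least $nK$. With a known anchor, the smallest detectable mean absolute DIF effect of an item has order $n^{-1/2}K^{-1/4}$. If it is only known that each group has at most $s$ DIF items, where $1\le s<J/2$, we show that the exact order is $n^{-1/2}K^{-1/(4s)}$. We also find the exact order when $q$ other items, of unknown identity, are DIF-free in all groups. For $s\ge2$, the known-anchor rate is recovered only when $q$ reaches $s$. Under the minimal $L_1$ condition alone, the exact order is $(n\log K)^{-1/2}$, provided the discriminations are known and satisfy a mild balance condition. The main construction is a $p$-sparse random vector that shares its moments up to order $2p-1$ with a random $(p-1)$-sparse perturbation of the all-ones vector.

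## 1 Introduction

An instrument is measurement invariant when respondents with the same trait level answer in the same way, whatever their group. In international surveys and assessments the groups are countries, languages or cohorts, and there may be many of them. A routine question is whether a given item is free of differential item functioning (DIF) across all of these groups.

The question needs an identifying assumption, because a shift in a group's mean trait can be traded against DIF in all items. Classical procedures assume known anchor items (Thissen et al., 1993). Anchor selection (Kopf et al., 2015), alignment (Asparouhov and Muthén, 2014), regularization (Belzak and Bauer, 2020) and robust scaling (Halpin, 2024) assume instead that DIF is rare. Wallin and Huang (2026) review these approaches.

Chen et al. (2023) identify a multiple indicators, multiple causes (MIMIC) model by a minimal $L_1$ (ML1) condition on the DIF effects. In their two-group simulations, the resulting test competes well with tests that are given correct anchors. For several groups, they impose the condition separately on each focal group. They point out that the DIF-free items may then differ between groups, and they propose extending their inference to this setting. This raises the question of how well any such extension can perform.

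This paper answers the question, up to constants, for a fixed number of items. With a known anchor, evidence accumulates over $K$ groups as in a chi-square test, and effects of $K^{-1/4}$ standard errors become detectable. We show that it can accumulate much more slowly without one. Table 1 summarizes the results.

**Table 1.** Order of the smallest detectable mean absolute DIF effect. The number of items $J$ is fixed, the parameters are bounded, $n\gtrsim\log K$, and the reference group has at least $nK$ respondents. Rows 2–4 assume $J\ge2s+1$. An *unknown anchor* is an unidentified item, other than the tested one, that is DIF-free in all groups.

| Prior knowledge | Detection limit |
|---|---|
| One known anchor | $n^{-1/2}K^{-1/4}$ |
| At most $s$ DIF items per group | $n^{-1/2}K^{-1/(4s)}$ |
| The same, with $q<s/2$ unknown anchors | $n^{-1/2}K^{-1/(4(s-q))}$ |
| The same, with $s/2\le q\le s$ unknown anchors | $n^{-1/2}K^{-1/(4(s-q+1))}$ |
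| ML1 only, with known and balanced discriminations | $(n\log K)^{-1/2}$ |

Two DIF items per group already cost a power of $K$, although the model is identified. The exponent is the same for every $J\ge2s+1$, so a longer instrument can only change the constants. The lower bounds apply to all tests, even when the item parameters are known.

Section 2 states the model and the testing problem. Section 3 gives the constructions, the tests and the main theorems. Related works are reviewed in Section 4, and limitations are discussed in Section 5. All proofs are in the Appendix.

## 2 A MIMIC Formulation of Multi-Group DIF

There are $J\ge3$ binary items, a reference group $k=0$ with $n_0$ respondents, and focal groups $k=1,\dots,K$ with $n$ respondents each. Respondents are independent. The model is that of Chen et al. (2023, Section 4.2).

### 2.1 Measurement and Structural Models

Given the trait $\theta_i$, the responses of respondent $i$ in group $k$ are independent, and

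$$
P(Y_{ij}=1\mid\theta_i)=\frac{\exp(a_j\theta_i+d_j+\gamma_{jk})}{1+\exp(a_j\theta_i+d_j+\gamma_{jk})},\qquad \theta_i\sim N(\beta_k,\sigma_k^2).
$$

Here $\gamma_{j0}=0$, $\beta_0=0$ and $\sigma_0=1$. Item $j$ has DIF in group $k$ if $\gamma_{jk}\ne0$. We write $\Xi$ for the collection of all parameters. For a fixed $B>1$, we assume throughout that

$$
a_j,\sigma_k\in[1/B,B],\qquad |d_j|,\ |\beta_k|,\ |\gamma_{jk}|\le B .
$$

### 2.2 Model Identifiability

The data depend on $\beta_k$ and $\gamma_{jk}$ only through $\beta_k+\gamma_{jk}/a_j$. Let item 1 be the item under study. We compare three parameter classes that remove the indeterminacy.

- In $\Theta_{\rm anc}$, item 2 is a known anchor: $\gamma_{2k}=0$ for all $k$.
- In $\Theta(s,q)$, each group has at most $s$ DIF items, and at least $q$ of the items $2,\dots,J$ are DIF-free in all groups. We take $s\ge1$, $J\ge2s+1$ and $0\le q\le s$. The numbers $s$ and $q$ are known, but the items are not.
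- In $\Theta_{\rm ML1}(a)$, the discriminations $a=(a_1,\dots,a_J)$ are known, and every group satisfies the ML1 condition
$$
\sum_j|\gamma_{jk}|<\sum_j|\gamma_{jk}-a_jx|\quad\text{for all }x\ne0 .
$$

With equal discriminations, every member of $\Theta(s,q)$ satisfies the ML1 condition, since most items in each group are DIF-free.

### 2.3 Detection Limit

Let $\Delta(\Xi)=K^{-1}\sum_{k=1}^K|\gamma_{1k}|$, so that item 1 is DIF-free exactly when $\Delta=0$. Fix an error level $\eta\in(0,1)$. The *detection limit* $\rho^*(\Theta)$ is the infimum of the numbers $\rho>0$ for which some test $\phi$ satisfies

$$
\sup_{\Xi\in\Theta:\ \Delta=0}E_\Xi\,\phi+\sup_{\Xi\in\Theta:\ \Delta\ge\rho}E_\Xi(1-\phi)\le\eta .
$$

Positive constants $c,C,C_0,\dots$, and those implicit in $\asymp$, depend only on $J$, $B$ and $\eta$. For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|_0$ counts nonzero entries. The theorems assume that, for a sufficiently large $C_0$,

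$$
K\ge C_0,\qquad n\ge C_0\log K,\qquad n_0\ge nK. \tag{1}
$$

The last requirement says that the items are well calibrated. Some requirement on $n_0$ is needed even with an anchor, because only the reference group separates a common shift of all $\gamma_{1k}$ from a change in $d_1$.

## 3 Main Results

We first reduce the problem to a question about moments. We then construct a test and state the detection limits.

### 3.1 Sparsity and Moment Matching

For each focal group, define

$$
t_k=-\gamma_{1k}/a_1,\qquad y_{jk}=\gamma_{jk}/a_j-\gamma_{1k}/a_1,\qquad y_k=(y_{2k},\dots,y_{Jk}).
$$

The contrasts $y_k$ do not depend on how the indeterminacy is removed. Item 1 has DIF in group $k$ when $t_k\ne0$, and item $j\ge2$ has DIF when $y_{jk}\ne t_k$. For $Q\subset\{2,\dots,J\}$ of size $q$, let

$$
\mathcal S_Q=\Big\{(t,y):\ 1_{\{t\ne0\}}+\#\{j\ge2:y_j\ne t\}\le s,\ \text{ and } y_j=t\text{ for all }j\in Q\Big\}.
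$$

Then $\Xi\in\Theta(s,q)$ if and only if a single set $\mathcal S_Q$ contains every $(t_k,y_k)$.

When effects are much smaller than a standard error, a test can only use the low-order moments of $y_k$ across groups. Under the null hypothesis $y_k$ is sparse, while DIF in item 1 makes it a constant vector plus a sparse one. Our first result shows that these two patterns can share many moments.

**Proposition 1.** *Let $m\ge p\ge1$. There are finitely supported random vectors $U,V\in\mathbb R^m$ with $\|U\|_0\le p$ and $\|V-\mathbf 1\|_0\le p-1$ such that $Ef(U)=Ef(V)$ for every polynomial $f$ of degree at most $2p-1$.*

For an example, take $m=4$ and $p=2$. Let $U$ equal $u$ on a uniformly chosen pair of coordinates and $0$ elsewhere. Let $V$ equal $v$ on a uniformly chosen coordinate and $1$ elsewhere. Give $u$ the first three moments $(4/3,2,4)$, and give $v$ the first three moments $(-1/3,1,5)$. Both triples have positive variance, so two-point laws realize them. For either vector $X$,

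$$
\big(EX_1,\ EX_1^2,\ EX_1X_2,\ EX_1^3,\ EX_1^2X_2,\ EX_1X_2X_3\big)=\big(\tfrac23,\ 1,\ \tfrac13,\ 2,\ \tfrac23,\ 0\big).
$$

Thus, on a five-item scale with at most two DIF items per group, three moments cannot tell whether item 1 has DIF in every group or in none.

To include unknown anchors, define

$$
h=h(s,q)=\begin{cases}s-q,&2q<s,\\ s-q+1,&2q\ge s.\end{cases} \tag{2}
$$

**Corollary 1.** *There are sets $Q,Q'$ of size $q$ and finitely supported random elements $(0,U)\in\mathcal S_Q$ and $(T,V)\in\mathcal S_{Q'}$ such that $P(T\ne0)>0$ and $U,V$ have the same moments up to order $2h-1$.*

The next result shows that the order $2h-1$ cannot be increased. It also supplies the test statistics.

**Proposition 2.** *For all $Q,Q'$ of size $q$, there is a polynomial $F_{QQ'}$ of degree at most $2h$ such that, for $|t|\le1$ and $|y|\le1$,*

$$
F_{QQ'}(y)\le0\ \text{ if }(0,y)\in\mathcal S_Q,\qquad F_{QQ'}(y)\ge t^{2h}\ \text{ if }(t,y)\in\mathcal S_{Q'} .
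$$

For $q=0$ the polynomial is

$$
F(y)=\sum\Big\{\prod_{i=1}^s\big(y_{j_i}^2+y_{l_i}^2\big)-\prod_{i=1}^s\big(y_{j_i}-y_{l_i}\big)^2\Big\}, \tag{3}
$$

where the sum runs over all collections of $s$ disjoint pairs $\{j_i,l_i\}\subset\{2,\dots,J\}$.

### 3.2 Optimal Testing under Sparsity

Large DIF effects in other items would inflate the variance of an estimate of $F_{QQ'}(y_k)$. We therefore first apply to each coordinate the bounded entire function

$$
\psi(w)=\frac2\pi\int_0^w\Big(\frac{\sin v}{v}\Big)^2dv .
$$

Since $\psi(0)=0$, this transformation maps each $\mathcal S_Q$ into itself.

Let $Z_i$ collect the variables $Y_{ij}$ and $Y_{ij}Y_{il}$, $j<l$, and let $\mu_k$ be its mean in group $k$. Let $\hat\mu_k$ be a closest point to the group's sample mean in the compact set $\mathcal M$ of possible means defined in Appendix B. That appendix provides two tools.

- An analytic map $H=(H^{\rm sl},H^{\rm in})$ recovers a group's slopes and intercepts: $H_j^{\rm sl}(\mu_k)=a_j\sigma_k$ and $H_j^{\rm in}(\mu_k)=d_j+a_j\beta_k+\gamma_{jk}$.
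- For a suitable analytic function $\Psi$, the estimator $\hat\Psi_k$ in (9) estimates $\Psi(\mu_k)$ from group $k$ with exponentially small bias.

Write $\operatorname{med}(y)$ for the lower median of $0,y_2,\dots,y_J$.

**Algorithm 1.**

**Input:** The numbers $s,q$, a large constant $C_1$, and $\lambda=C_1\sqrt{\log K}$.

**Step 1:** Compute $(\hat a,\hat d)=H(\hat\mu_0)$ and define
$$
\hat y_j(z)=\frac{H_j^{\rm in}(z)-\hat d_j}{\hat a_j}-\frac{H_1^{\rm in}(z)-\hat d_1}{\hat a_1},\qquad j=2,\dots,J .
$$

**Step 2:** For each focal group, compute $\hat t_k=\operatorname{med}(\hat y(\hat\mu_k))$.

**Step 3:** For each pair $Q,Q'$, take $\Psi(z)=F_{QQ'}\big(\psi(\sqrt n\,\hat y(z))\big)$ and compute $W_{QQ'}=\sum_{k=1}^K\hat\Psi_k$.

**Output:** Reject if $\max_k\sqrt n\,|\hat t_k|>\lambda$ or $\min_Q\max_{Q'}W_{QQ'}>C_1\sqrt K$.

**Theorem 1.** *Let $s\ge1$, $J\ge2s+1$ and $0\le q\le s$, and assume (1). With $h$ as in (2),*

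$$
\rho^*\big(\Theta(s,q)\big)\asymp n^{-1/2}K^{-1/(4h)},\qquad\text{whereas}\qquad\rho^*(\Theta_{\rm anc})\asymp n^{-1/2}K^{-1/4}.
$$

*Algorithm 1 attains the first rate. The lower bounds need only $K\ge C_0$. They remain valid when $a$ and $d$ are fixed at any known admissible values and every $\sigma_k$ is known to be 1.*

We make two remarks. First, if the same $s$ items carry all the DIF in every group, then there are at least $J-1-s\ge s$ unknown anchors, and the known-anchor rate is attainable. The loss is therefore caused by the DIF items changing across groups.

Second, for $s\ge2$ we have $h=1$ only when $q=s$. In terms of rates, one known anchor is worth exactly $s$ unknown ones. Each further unknown anchor lowers $h$ by one, except at the step where $q$ reaches $s/2$. For example, $s=4$ gives $h=4,3,3,2,1$ for $q=0,\dots,4$.

### 3.3 Optimal Testing under the ML1 Condition

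The ML1 condition says that $t_k$ is the unique weighted median of $0,y_{2k},\dots,y_{Jk}$, with weights $a_1,\dots,a_J$. It allows many DIF items when their signs are mixed.

We call $a$ *balanced* if the items can be split into three blocks, each with total discrimination below $\frac12\sum_ja_j$. Equal discriminations are balanced for $J=3$ and for all $J\ge5$.

**Theorem 2.** *Assume (1), and let $a$ be known and balanced. Then*

$$
\rho^*\big(\Theta_{\rm ML1}(a)\big)\asymp(n\log K)^{-1/2}.
$$

A test that controls its type-I error over this whole class therefore gains only a factor $\sqrt{\log K}$ from pooling the groups. Within the range (1), detecting a mean absolute effect $\rho$ takes a total focal sample of order $K/(\rho^2\log K)$. With one known anchor, order $\sqrt K/\rho^2$ suffices.

## 4 Related Works

The closest work is Chen et al. (2023), from which we take the model and the group-wise ML1 condition. Their consistency theorem concerns two groups and is not contradicted here. Our results bound the power of every test in the multi-group setting that they propose. Ouyang et al. (2025) obtain consistent estimation for many countries under a sparsity condition, without anchor items or a reference group. Ouyang et al. (2026) develop inference for latent variable models with high-dimensional responses and covariates. The contrasts $y_k$ are a version of the item-pair comparisons of Bechger and Maris (2015). We know of no earlier determination of the detection limit for anchor-free DIF testing as the number of groups grows.

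In a Gaussian approximation, estimating one group's mean from sparsely biased items is the problem of estimating an empirical null. Kotekal and Gao (2024) give its minimax rate as the number of coordinates grows, and Wang et al. (2026) study adaptive confidence intervals. Those papers treat one long vector with one unknown location. Here there are many short vectors, each with its own location.

The rate $K^{-1/4}$ is the classical one for signal detection (Ingster and Suslina, 2003), and we include it only as a benchmark. Lower bounds by moment matching, and their duality with polynomial approximation, are due to Lepski et al. (1999); see also Cai and Low (2011) and Carpentier and Verzelen (2019). Theorem 2 applies this method. A merely logarithmic gain for a composite null was found earlier by Juditsky and Nemirovski (2002). Exponents set by a finite number of matched moments also occur for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), where the number of atoms is restricted. In Theorem 1 the mixing laws are arbitrary, and the exponent comes from the geometry of their supports.

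Our estimator of analytic functionals uses Taylor expansion with sample splitting, as in Koltchinskii and Li (2023). The polynomial $\Gamma$ in the proof of Proposition 2 is a homogeneous form of the familiar majority polynomial. The main new ingredients are Proposition 1, Corollary 1 and Proposition 2, which together identify the exponent $h(s,q)$.

## 5 Discussion

Group-wise sparsity identifies the multi-group MIMIC model, but in general it does not replace an anchor for testing. Under the assumptions of Theorem 1, the known-anchor rate is attainable exactly when $s=1$ or there are $s$ unknown anchors. Establishing even one anchor on substantive grounds can thus change the order of the required sample size.

The results have several limitations. First, $J$ is fixed and its effect on the constants is not tracked. For a long instrument the gap may appear only at very large $K$, so the results are most relevant to short scales. Second, Algorithm 1 is designed to establish the rate. Its constants are not tuned, and we have not studied it by simulation. Third, the upper bounds use a large reference group, and that of Theorem 2 also uses known discriminations. The lower bounds persist without these advantages, but we do not claim that they remain sharp. Finally, non-uniform DIF and continuous covariates are not covered.

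# Appendix

Appendix A proves the results of Section 3. It uses three lemmas on the item response model, which are proved independently in Appendix B.

## A Proofs of Propositions and Theorems

**Proof of Proposition 1.** Let $\mathcal N_p=\{y:\|y\|_0\le p\}$ and $\mathcal A_p=\{y:\|y-\mathbf1\|_0\le p-1\}$. We prove the following claim by induction on $p$, for all $m\ge p$.

*Claim. If $g$ is a polynomial of degree at most $2p-1$, with $g\le0$ on $\mathcal N_p$ and $g\ge0$ on $\mathcal A_p$, then $g=0$ on both sets.*

We first show that $g$ is constant on each set. For $p=1$, $g$ is affine and bounded above on every axis, hence constant. For $p\ge2$, fix a coordinate $l$ and write

$$
g(y)=\sum_i y_l^i\,g_i(y_{-l}).
$$

If $y_{-l}\in\mathcal N_{p-1}\subset\mathbb R^{m-1}$, the whole line obtained by varying $y_l$ lies in $\mathcal N_p$. Likewise, if $y_{-l}\in\mathcal A_{p-1}$, the line lies in $\mathcal A_p$.

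Suppose that some $g_i$ with $i\ge1$ is not identically zero on $\mathcal N_{p-1}\cup\mathcal A_{p-1}$, and take the largest such $i$.

- If $i$ is odd, then $g$ takes both signs on one of these lines, which is impossible.
- If $i$ is even, letting $y_l\to\infty$ gives $g_i\le0$ on $\mathcal N_{p-1}$ and $g_i\ge0$ on $\mathcal A_{p-1}$. Since $\deg g_i\le2p-3$, the induction hypothesis makes $g_i$ vanish on both sets, a contradiction.

So $g$ is constant along all these lines. Resetting coordinates one at a time gives $g=g(\mathbf0)$ on $\mathcal N_p$ and $g=g(\mathbf1)$ on $\mathcal A_p$.

It follows that every monomial of $g(y)-g(\mathbf0)$ contains at least $p+1$ distinct variables, and every monomial of $g(\mathbf1+y)-g(\mathbf1)$ contains at least $p$. The derivative of $t\mapsto g(t\mathbf1)$ therefore has a zero of order at least $p$ at $0$ and of order at least $p-1$ at $1$. Its degree is at most $2p-2$, so it vanishes identically. Hence $0\ge g(\mathbf0)=g(\mathbf1)\ge0$, which proves the claim.

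Now map each $y$ to the vector of its nonconstant monomials of degree at most $2p-1$. Consider the convex hulls of the images of $\mathcal N_p$ and $\mathcal A_p$. Two disjoint nonempty convex sets in Euclidean space can be weakly separated by a hyperplane that does not contain them both (Rockafellar, 1970, Theorem 11.3). The claim excludes such a hyperplane, so the hulls intersect. Writing a common point as a finite convex combination in each hull gives the laws of $U$ and $V$. ∎

**Proof of Corollary 1.** Put $p=s-q$. If $p=0$, then $h=1$, and we take $U=\mathbf0$ and $(T,V)=\pm(1,\mathbf1)$ with a uniform sign.

Let $p\ge1$. Split $\{2,\dots,J\}$ into disjoint sets $Q,Q',I$, where $Q$ and $Q'$ have size $q$. Then $I$ has $J-1-2q\ge2p$ elements. Take $U_I,V_I$ from Proposition 1, and set

$$
U_Q=V_Q=\mathbf0,\qquad U_{Q'}=V_{Q'}=\mathbf1,\qquad T=1 .
$$

The pair $(0,U)$ has at most $q+p=s$ DIF items and lies in $\mathcal S_Q$. The pair $(T,V)$ has at most $1+q+(p-1)=s$ DIF items and lies in $\mathcal S_{Q'}$. Their moments agree up to order $2p-1$, which settles the case $2q<s$.

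If $2q\ge s$, we must reach order $2p+1$. Multiply each pair by an independent uniform sign, so that all odd moments vanish. A monomial of degree $2p$ that involves a coordinate in $Q\cup Q'$ has degree at most $2p-1$ in $y_I$, so its two expectations agree. Only the monomials of degree $2p$ in $y_I$ alone remain.

A polynomial of degree at most $2p$ that vanishes on all $2p$-sparse vectors is zero. Evaluations at such vectors therefore span the dual of this polynomial space. So there is a finitely supported signed measure $\nu$ on the $2p$-sparse vectors of $\mathbb R^I$ with

$$
\int f\,d\nu=Ef(V_I)-Ef(U_I)\qquad\text{whenever }\deg f\le2p .
$$

Symmetrizing $\nu$ under $y\mapsto-y$ preserves this identity and extends it to degree $2p+1$. Taking $f=1$ shows that its positive and negative parts $\nu^+$ and $\nu^-$ have equal mass.

Regard the atoms of $\nu$ as points with $t=0$ and $y_{Q\cup Q'}=\mathbf0$. Because $2p\le s$, they lie in $\mathcal S_Q\cap\mathcal S_{Q'}$. Add $\nu^+$ to the law of $(0,U)$, add $\nu^-$ to the law of $(T,V)$, and normalize. The resulting laws match up to order $2p+1$. ∎

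**Proof of Proposition 2.**

*Case 1: $q=0$.* Use (3). Suppose first that $\|y\|_0\le s$, and consider one summand. If both entries of some pair are zero, both products vanish. Otherwise each pair has exactly one nonzero entry, and the two products are equal. Hence $F(y)=0$, which proves both assertions when $t=0$.

If $t\ne0$, at most $s-1$ coordinates differ from $t$. In every summand some pair equals $(t,t)$, so the second product vanishes. Since $J-1\ge2s$, there is a summand in which every pair contains a coordinate equal to $t$. Thus $F(y)\ge t^{2s}$.

*Case 2: $Q\cap Q'\ne\emptyset$.* Take $F_{QQ'}(y)=y_l^2$ for some $l\in Q\cap Q'$.

*Case 3: $q\ge1$ and $Q\cap Q'=\emptyset$.* Put $p=s-q$, and choose a set $I\subset\{2,\dots,J\}\setminus(Q\cup Q')$ of size $2p$. Fix $l\in Q'$ and write $w=y_l$. Define

$$
\Gamma(y)=\sum_{S\subset I,\ \#S\ge p+1}\ \prod_{j\in S}y_j\prod_{j\in I\setminus S}(w-y_j),\qquad
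\Pi(y)=\sum_{j\in Q}y_j^2-\sum_{j\in Q'}(y_j-w)^2,
$$

with $\Gamma=0$ if $p=0$. Let $G=\Gamma$ if $2q<s$, and $G=w^2\Gamma$ otherwise. Set

$$
F_{QQ'}=G+(16^p+1)\Pi .
$$

We first check that

$$
|G(y)|\le16^pw^2\quad\text{if }(0,y)\in\mathcal S_Q\text{ or }(t,y)\in\mathcal S_{Q'}. \tag{4}
$$

The sum $\Gamma$ has at most $4^p$ terms, each with $2p$ factors bounded by 2. This proves (4) when $2q\ge s$.

If $2q<s$, then $2p\ge s+1$. A DIF-free coordinate equals $0$ in the first situation of (4), and equals $t=w$ in the second. Either way, it contributes a factor of size at most $|w|$ to every term. The set $I$ contains at least one such coordinate, which settles $w=0$. If $w\ne0$, then item $l$ or item 1, respectively, has DIF. So $I$ contains at least two DIF-free coordinates, and (4) follows.

Now let $(0,y)\in\mathcal S_Q$, so that $\Pi\le0$.

- If $y_j=0$ for some $j\in Q'$, then $\Pi\le-w^2$, and (4) gives $F_{QQ'}\le0$.
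- Otherwise all items in $Q'$ have DIF. Then $\|y_I\|_0\le p$, so $\Gamma=0$ and again $F_{QQ'}\le0$.

Finally let $(t,y)\in\mathcal S_{Q'}$, so that $w=t$ and $\Pi=\sum_{j\in Q}y_j^2$.

- If $t=0$, or $y_j=t$ for some $j\in Q$, then $\Pi\ge t^2$, and (4) gives $F_{QQ'}\ge t^2\ge t^{2h}$.
- Otherwise item 1 and all items in $Q$ have DIF. Then $p\ge1$, and at most $p-1$ coordinates in $I$ differ from $t$. Expand $t^{2p}=\prod_{j\in I}\{y_j+(t-y_j)\}$. All terms with at least $p$ factors $t-y_j$ vanish, and the others sum to $\Gamma$. Hence $F_{QQ'}\ge G=t^{2h}$. ∎

**Proof of Theorem 1.**

*Lower bound.* Fix $a,d$ and set every $\sigma_k=1$. A pair $(t,y)$ with $|t|,|y|\le1/2$ is realized in group $k$ by the admissible parameters

$$
\beta_k=t,\qquad\gamma_{1k}=-a_1t,\qquad\gamma_{jk}=a_j(y_j-t)\quad(j\ge2). \tag{5}
$$

The response law is then the law $P_y$ of Lemma 2.

Rescale the pairs in Corollary 1 by a common factor so that all entries are at most 1 in absolute value. With $r$ from Lemma 2, put $R=r/\sqrt n$ and $u=c_1RK^{-1/(4h)}$, where $c_1\le1/2$. Define two priors under which the groups are independent. With probability $1/2$, a group has $(t,y)=(0,\mathbf0)$. Otherwise it has $u\cdot(0,U)$ under the first prior and $u\cdot(T,V)$ under the second.

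Both priors are supported on $\Theta(s,q)$. Under the first, $\Delta=0$. Under the second, Chebyshev's inequality gives $\Delta\ge a_1uE|T|/4$ with probability at least $1-C/K$.

Let $\chi^2$ be the divergence between the two marginal laws of one focal group's data. Lemma 2 with $D=2h$ gives $\chi^2\le Cc_1^{4h}/K$. The reference data have the same law under both priors. So, at separation $\rho=a_1uE|T|/4$, the two maximal error probabilities of any test sum to at least

$$
1-\tfrac12\big\{(1+\chi^2)^K-1\big\}^{1/2}-C/K. \tag{6}
$$

This exceeds $\eta$ when $c_1$ is small and $K\ge C_0$.

*Upper bound.* By Lemma 1, $\hat a_j\ge B^{-2}$ and $E|(\hat a,\hat d)-(a,d)|\le Cn_0^{-1/2}$. Hence (1) gives

$$
E\max_k\sqrt n\,|\hat y(\mu_k)-y_k|\le CK^{-1/2}. \tag{7}
$$

Most items in each group are DIF-free, so $\operatorname{med}(y_k)=t_k$. The median is 1-Lipschitz in the maximum norm. By (7), Hoeffding's inequality for the $\hat\mu_k$ and a union bound, the event

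$$
\mathcal E_1=\Big\{\max_k\sqrt n\,|\hat t_k-t_k|\le\lambda\Big\}
$$

has probability at least $1-\eta/4$ when $C_1$ is large.

On the real line, $\psi$ is 1-Lipschitz and $c\min(|w|,1)\le|\psi(w)|\le1$. Since $|\sin w/w|\le e^{|\operatorname{Im}w|}$, integration along a vertical segment gives $|\psi(w)|\le e^{3|\operatorname{Im}w|}$ for complex $w$. By Lemma 1, the function $\Psi$ in Step 3 therefore satisfies Lemma 3 with $L,\tau\le C$, conditionally on the reference data.

Put $f_k^{QQ'}=F_{QQ'}(\psi(\sqrt n\,y_k))$. Lemma 3, the independence of the groups and (7) give

$$
E\Big|W_{QQ'}-\sum_kf_k^{QQ'}\Big|\le C\sqrt K+CKe^{-cn}\le C\sqrt K .
$$

Let $\mathcal E_2$ be the event that all these differences are at most $C_1\sqrt K$ in absolute value. By Markov's inequality, it has probability at least $1-\eta/4$ when $C_1$ is large. It remains to show that the test is correct on $\mathcal E_1\cap\mathcal E_2$.

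If $\Delta=0$, all $t_k$ vanish, so the first rule does not reject. For a true anchor set $Q$, Proposition 2 gives $f_k^{QQ'}\le0$ for all $k$ and $Q'$. So the second rule does not reject either.

Suppose that $\Delta\ge2BC_2n^{-1/2}K^{-1/(4h)}$, and put $\xi_k=\sqrt n|t_k|$. Then $\sum_k\xi_k\ge2C_2K^{1-1/(4h)}$. If some $\xi_k>2\lambda$, the first rule rejects. Otherwise one of two cases occurs.

- The terms with $\xi_k\le1$ carry at least half of the sum. Jensen's inequality gives $\sum_k\min(\xi_k,1)^{2h}\ge C_2^{2h}\sqrt K$.
- The terms with $1<\xi_k\le2\lambda$ carry at least half of the sum. Their number is at least $C_2K^{3/4}/(2\lambda)\ge cC_2\sqrt K$.

For a true anchor set $Q'$ and every $Q$, Proposition 2 now yields

$$
\sum_kf_k^{QQ'}\ge c\sum_k\min(\xi_k,1)^{2h}>2C_1\sqrt K
$$

when $C_2$ is large. So the second rule rejects.

*Known anchor.* The lower bound follows as above from $U=\mathbf0$ and $(T,V)=\pm(1,\mathbf1)$, with $h=1$. For the upper bound, note that $t_k=y_{2k}$. Repeat the argument with $y_2$ in place of $\operatorname{med}(y)$ and the single polynomial $F(y)=y_2^2$. ∎

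**Proof of Theorem 2.**

*Lower bound.* Put $D=\lceil\log K\rceil$, $\delta=1/(4D)$ and $\mathcal V=\{v:\delta\le|v|\le1\}$. Let $f$ be a polynomial of degree below $D$, and write $\|f\|$ for its supremum norm on $[-1,1]$. Bernstein's inequality states that $|f'(v)|\le D\|f\|/\sqrt{1-v^2}$. Thus $|f'|\le2D\|f\|$ on $[-\delta,\delta]$, and

$$
\|f\|\le\sup_{\mathcal V}|f|+\tfrac12\|f\| .
$$

In particular, $|f(0)|\le2\sup_{\mathcal V}|f|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal V$ of total variation at most 2 with $\int f\,d\nu=f(0)$ for all such $f$. Since $\nu(\mathcal V)=1$, we have $\nu^+(\mathcal V)\le3/2$.

Let $\pi_0$ be $\nu^+$ normalized. Let $\pi_1$ be the normalized sum of $\nu^-$ and a unit mass at $0$. These laws have the same moments of order below $D$, and $\pi_1(\{0\})\ge2/3$.

Let $I_0\ni1$, $I_+$ and $I_-$ be the blocks in the balance condition. Define $y_j(v)$ to be $0$, $\delta+v$ and $\delta-v$ on these blocks, respectively. Let $t(v)$ be the median of these three numbers. At most one block lies strictly above $t(v)$, and at most one lies strictly below. Each block has less than half the total weight, so $t(v)$ is the unique minimizer of $x\mapsto\sum_ja_j|y_j(v)-x|$. This is the ML1 condition. Moreover, $t(v)=0$ on $\mathcal V$, and $t(0)=\delta$.

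With $r$ and $A$ from Lemma 2, take $R=r\sqrt{D/n}\le r$ and $u=Re^{-1-Ar^2/2}$. Form two priors through (5), as before. Under prior $i$, a group has $(t,y)=(0,\mathbf0)$ with probability $1/2$, and otherwise has $(u/2)\cdot(t(v),y(v))$ with $v\sim\pi_i$.

Lemma 2 gives $\chi^2\le8e^{-2D}\le8K^{-2}$. Under prior 0, $\Delta=0$. Under prior 1, each group has $t=u\delta/2$ with probability at least $1/3$. So, with probability at least $1-C/K$,

$$
\Delta\ge a_1u\delta/12\ge c(n\log K)^{-1/2}.
$$

The bound (6) completes this part.

*Upper bound.* Use $\hat a=a$ in Step 1, and let $\operatorname{med}$ now denote the lower weighted median. It is 1-Lipschitz and positively homogeneous, and the ML1 condition gives $\operatorname{med}(y_k)=t_k$. So (7) and the probability bound for $\mathcal E_1$ still hold.

Let $g(y)=\min(|\operatorname{med}(y)|,2\lambda)$. Let $\kappa$ be the density on $\mathbb R^{J-1}$ proportional to $\prod_j(\sin v_j/v_j)^4$, and put

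$$
g_\omega(y)=\int g(v)\,\omega^{J-1}\kappa(\omega(y-v))\,dv .
$$

On real points, $g_\omega$ is 1-Lipschitz and $|g_\omega-g|\le C/\omega$. The inequality $|\sin w/w|\le2e^{|\operatorname{Im}w|}/(1+|\operatorname{Re}w|)$ shows that $g_\omega$ is entire, with $|g_\omega(y)|\le C\lambda e^{4J\omega|\operatorname{Im}y|}$.

Thus $\Psi(z)=g_\omega(\sqrt n\,\hat y(z))$ satisfies Lemma 3 with $L=C\lambda$ and $\tau=C\omega$. Take $\omega=c_2\sqrt{\log K}$, with $c_2$ so small that the factor $e^{C\tau^2}$ in that lemma is at most $K^{1/4}$. With $\xi_k=\sqrt n|t_k|$,

$$
E\Big|\frac1K\sum_k\big\{\hat\Psi_k-\min(\xi_k,2\lambda)\big\}\Big|\le C\lambda K^{1/4}\big(K^{-1/2}+e^{-cn}\big)+CK^{-1/2}+\frac C\omega\le\frac C\omega .
$$

For large $C_3$, the average inside the expectation is at most $C_3/\omega$ in absolute value with probability at least $1-\eta/4$.

Reject if $\max_k\sqrt n|\hat t_k|>\lambda$ or $K^{-1}\sum_k\hat\Psi_k>C_3/\omega$. On the intersection of the last event with $\mathcal E_1$, this test accepts when $\Delta=0$. When $\Delta>2BC_3/(\omega\sqrt n)$, it rejects by the first rule if some $\xi_k>2\lambda$, and by the second rule otherwise. ∎

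## B Analytic Properties of the Model

After standardizing the trait to $\zeta\sim N(0,1)$, each group follows a model with logits $\alpha_j\zeta+b_j$. In group $k$, $\alpha_j=a_j\sigma_k$ and $b_j=d_j+a_j\beta_k+\gamma_{jk}$. These parameters lie in the box

$$
B^{-2}\le\alpha_j\le B^2,\qquad|b_j|\le B^2+2B. \tag{8}
$$

Let $\mu(\alpha,b)=EZ_i$, and let $\mathcal M$ be the image of this box. Let $\mathcal M_r$ be the set of complex vectors within distance $r$ of $\mathcal M$.

**Lemma 1.** *The response probabilities extend holomorphically to a neighbourhood of the box (8). There are $r_0>0$ and a map $H$, holomorphic near $\mathcal M_{r_0}$ and real at real points, with $H(\mu(\alpha,b))=(\alpha,b)$ on the box. The map $H$ is Lipschitz on $\mathcal M$, and $|\operatorname{Im}H(z)|\le C|\operatorname{Im}z|$ on $\mathcal M_{r_0}$.*

*Proof.* The logistic function is bounded and holomorphic on $\{|\operatorname{Re}w|>1\}\cup\{|\operatorname{Im}w|<\pi/2\}$. For complex parameters close to a real point with $\alpha_j>0$, the number $\alpha_j\zeta+b_j$ stays in this region for all real $\zeta$. Integrating over $\zeta$ gives the first assertion, in fact near every real point with positive slopes.

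Consider any three items, with response functions $p_j(\zeta)$. For each $\alpha_j>0$, the mean $m_j=Ep_j(\zeta)$ has positive derivative in $b_j$ and ranges over $(0,1)$. So $(\alpha_j,m_j)$ is an analytic reparametrization.

With $m_j$ held fixed, $\partial p_j/\partial\alpha_j=(\zeta-\zeta_j)p_j(1-p_j)$, where $\zeta_j=-\partial b_j/\partial\alpha_j$. This derivative has mean zero. For $m_{jl}=E[p_jp_l]$ with $l\ne j$, we obtain

$$
\frac{\partial m_{jl}}{\partial\alpha_j}=E\Big[(\zeta-\zeta_j)\,p_j(1-p_j)\,\{p_l(\zeta)-p_l(\zeta_j)\}\Big]>0 .
$$

The Jacobian of $(\alpha_1,\alpha_2,\alpha_3)\mapsto(m_{23},m_{13},m_{12})$ thus has zero diagonal and positive off-diagonal entries. Its determinant is positive.

This map is also injective. Suppose two slope vectors have the same image. In two of the three coordinates, their differences have the same weak sign. Strict monotonicity of the corresponding $m_{jl}$ forces both differences to vanish, and then the third vanishes too.

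So the six parameters of a triple are real-analytic functions of its six moments, on an open set. Define $H$ by choosing a triple that contains each item. A real-analytic map extends holomorphically to a complex neighbourhood of its domain. Compactness of $\mathcal M$ gives $r_0$, a bounded derivative on $\mathcal M_{r_0}$, and the Lipschitz property. Integrating from $\operatorname{Re}z$ to $z$ gives the last bound. ∎

For fixed $a,d$, let $P_y$ be the law of one response vector when $\alpha_j=a_j$ and $b_j=d_j+a_jy_j$, with $y_1=0$.

**Lemma 2.** *There are constants $r\in(0,1]$ and $A>0$ with the following property. Let $0<2u\le R\le r$. Let $\pi_0,\pi_1$ be probability measures on $\{|y|\le u\}$ with the same moments of order below $D$. Then the mixtures $\bar P_i=\frac12P_{\mathbf0}^{\otimes n}+\frac12\int P_y^{\otimes n}d\pi_i(y)$ satisfy*

$$
\chi^2(\bar P_1\,\|\,\bar P_0)\le8e^{AnR^2}(u/R)^{2D}.
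$$

*Proof.* By Lemma 1 and compactness, there are $r$ and $A$ such that $\ell_z=P_z/P_{\mathbf0}$ is holomorphic near $\{|z|\le r\}$ and $E|\ell_z-1|^2\le A|z|^2$ there. Expectations here are under $P_{\mathbf0}$. Analytic continuation gives $E\ell_z=1$. The likelihood ratio $\Lambda_z$ of $n$ observations therefore satisfies

$$
\|\Lambda_z\|_2^2\le(1+A|z|^2)^n\le e^{An|z|^2}.
$$

For $|y|\le u$, expand $w\mapsto\Lambda_{wy}$ on the disc $|w|\le R/u$. The coefficient of $w^m$ is a homogeneous polynomial of degree $m$ in $y$. By Cauchy's estimate, its $L_2$ norm is at most $e^{AnR^2/2}(u/R)^m$. The terms with $m<D$ cancel between the two priors, so

$$
\Big\|\int\Lambda_y\,d(\pi_1-\pi_0)\Big\|_2\le4e^{AnR^2/2}(u/R)^D .
$$

Since $\bar P_0\ge\frac12P_{\mathbf0}^{\otimes n}$, the divergence is at most half the square of this norm. ∎

We finally define the estimator used in Algorithm 1. Let $Z_1,\dots,Z_n$ come from one group, with mean $\mu\in\mathcal M$. Let $\tilde\mu$ be a closest point in $\mathcal M$ to the average of the first $\lceil n/2\rceil$ observations. Put $m_n=\lfloor c_0n\rfloor$ for a small constant $c_0\le1/2$.

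For each $m\le m_n$, form $m$ disjoint blocks of size $\lfloor n/(2m)\rfloor$ from the remaining observations. Denote their averages by $\bar Z_{m1},\dots,\bar Z_{mm}$. Viewing the $m$th derivative $\Psi^{(m)}$ as a multilinear form, set

$$
\hat\Psi=\Psi(\tilde\mu)+\sum_{m=1}^{m_n}\frac1{m!}\,\Psi^{(m)}(\tilde\mu)\big[\bar Z_{m1}-\tilde\mu,\dots,\bar Z_{mm}-\tilde\mu\big]. \tag{9}
$$

**Lemma 3.** *Let $\Psi$ be holomorphic near $\mathcal M_{r_0}$ and real at real points. Suppose that $|\Psi(z)|\le L\exp(\tau\sqrt n\,|\operatorname{Im}z|)$ on $\mathcal M_{r_0}$. Then, for $n\ge C$ and with constants not depending on $\Psi$, $L$ or $\tau$,*

$$
(E\hat\Psi^2)^{1/2}\le CLe^{C\tau^2},\qquad|E\hat\Psi-\Psi(\mu)|\le CLe^{C\tau^2}e^{-cn}.
$$

*Proof.* Let $\varepsilon=|\tilde\mu-\mu|$. Hoeffding's inequality gives $P(\varepsilon>x)\le Ce^{-cnx^2}$, and hence $E\varepsilon^{2m}\le(Cm/n)^m$.

Fix $m$ and condition on $\tilde\mu$. The vectors $v_i=\bar Z_{mi}-\tilde\mu$ are then independent, with mean $\mu-\tilde\mu$ and $E(|v_i|^2\mid\tilde\mu)\le Cm/n+2\varepsilon^2$. So there is a constant $A_1\ge1$ such that

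$$
\Big\|\prod_{i=1}^m|v_i|\Big\|_2\le\big(A_1\sqrt{m/n}\big)^m .
$$

Put $R_m=e^3A_1\sqrt{m/n}$, and choose $c_0$ so that $R_{m_n}\le r_0$. Since $\tau\sqrt nR_m\le m/2+C\tau^2$, we have $|\Psi|\le Le^{C\tau^2+m/2}$ within distance $R_m$ of $\tilde\mu$.

Apply Cauchy's estimate to $\Psi(\tilde\mu+\sum_iw_iv_i/|v_i|)$ on the polydisc $|w_i|\le R_m/m$; the case of a zero $v_i$ is trivial. Using $m^m/m!\le e^m$, the $m$th term of (9) is at most

$$
Le^{C\tau^2+m/2}\,(e/R_m)^m\prod_i|v_i|
$$

in absolute value. Its $L_2$ norm is therefore at most $Le^{C\tau^2}e^{-3m/2}$. Summing over $m$ proves the first bound.

Given $\tilde\mu$, the mean of $\hat\Psi$ is the Taylor polynomial of degree $m_n$ at $\tilde\mu$, evaluated at $\mu$. If $\varepsilon\le R_{m_n}/e$, Cauchy's estimate bounds the remainder by

$$
Le^{C\tau^2+m_n/2}\sum_{m>m_n}e^{-m}\le Le^{C\tau^2}e^{-m_n/2}.
$$

The complementary event has probability at most $Ce^{-cn}$. On that event, apply the Cauchy–Schwarz inequality with the first bound and $|\Psi(\mu)|\le L$. This proves the second bound. ∎

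## References

Asparouhov, T. and Muthén, B. (2014). Multiple-group factor analysis alignment. *Structural Equation Modeling*, 21, 495–508.

Bechger, T. M. and Maris, G. (2015). A statistical test for differential item pair functioning. *Psychometrika*, 80, 317–340.

Belzak, W. C. M. and Bauer, D. J. (2020). Improving the assessment of measurement invariance: Using regularization to select anchor items and identify differential item functioning. *Psychological Methods*, 25, 673–690.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, 47, 93–126.

Chen, Y., Li, C., Ouyang, J. and Xu, G. (2023). DIF statistical inference without knowing anchoring items. *Psychometrika*, 88, 1097–1122. arXiv:2110.11112.

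Halpin, P. F. (2024). Differential item functioning via robust scaling. *Psychometrika*, 89, 796–821.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 498–527.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Kopf, J., Zeileis, A. and Strobl, C. (2015). Anchor selection strategies for DIF analysis: Review, assessment, and new approaches. *Educational and Psychological Measurement*, 75, 22–56.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

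Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Ouyang, J., Chen, Y., Li, C. and Xu, G. (2025). Accounting for measurement bias: A new framework for reliable country ranking in large-scale educational assessments. arXiv:2505.16608.

Ouyang, J., Cui, C., Chen, Y., Tan, K. M. and Xu, G. (2026). Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Thissen, D., Steinberg, L. and Wainer, H. (1993). Detection of differential item functioning using the parameters of item response models. In P. W. Holland and H. Wainer (eds.), *Differential Item Functioning*, 67–113. Erlbaum.

Wallin, G. and Huang, Q. (2026). Differential item functioning: Methodological advances in detection, identification, and interpretation. arXiv:2611.31696.

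Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.
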